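\documentclass[preprint,12pt]{elsarticle}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\bt}{bot}
\newcommand{\size}[1]{\lvert #1 \rvert}
\newcommand{\cc}[1]{\mathrm{#1}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\begin{frontmatter}
\title{Square Escape Within One of the Optimum, and the Parallel Time of Additive Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the square escape problem (SEP), each of $n$ grid points must be joined to a bounding box by a horizontal or vertical segment. The goal is to minimize the density, which is the largest number of segments through one point. Let $k$ be the optimal density. The problem is NP-hard for $k=2$, and the best established approximation ratio is $2$: a better ratio has been stated for a matching algorithm, but we give a counterexample.

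We find a solution of density at most $k+1$ in polynomial time, even if points are repeated, and obtain a $3/2$-approximation. Both bounds are optimal unless $\cc{P}=\cc{NP}$. For rectangles with at most $\Delta$ grid points on a side, the same algorithm has additive error less than $\Delta(\Delta+1)$.

For SEP, we also find density at most $k+2$ in parallel time $k^2\polylog n$ with $nk^2\polylog n$ work. The dependence on $k$ is inherent under standard assumptions. For any fixed $\gamma\in(0,1)$, and even for distinct points, a deterministic PRAM with polynomially many processors cannot achieve additive error $O(k^{1-\gamma})$ in time $\polylog n$ unless $\cc{PSPACE}=\cc{EXP}$. It cannot do so in time $k^{o(1)}\polylog n$ unless every problem in $\cc{P}$ can be solved in subpolynomial space.
\end{abstract}

\begin{keyword}
Escape routing \sep Approximation algorithm \sep Parallel computation \sep Flow rounding
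\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}
Linear programming is not believed to have a fast parallel algorithm. A common way to make an approximation algorithm parallel is therefore to replace its linear program with something simpler, such as a matching. We study how much accuracy is possible for escape routing on a grid, and how much of it can be kept by a parallel algorithm.

We consider two problems from the design of printed circuit boards:
\begin{itemize}
\item
In the rectangle escape problem (REP), the input is a list of $n$ axis-aligned rectangles inside a box $B$. Each rectangle is extended up, down, left, or right until it meets the boundary of $B$. The density is the largest number of extended rectangles with a common point, and it has to be minimized.
\item
In the square escape problem (SEP), every rectangle is a single grid point. An instance is \emph{disjoint} if no point is repeated.
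\end{itemize}
Throughout the paper, $k$ is the optimal density.

Ma and Wong~\cite{ma} gave a $4$-approximation for REP by rounding a linear program. Ahmadinejad et al.~\cite{zar} proved that no ratio below $3/2$ is possible unless $\cc{P}=\cc{NP}$, and showed that randomized rounding has ratio $1+\epsilon$ when $k=\Omega(\epsilon^{-2}\log n)$. Basu Roy et al.~\cite{roy} proved that SEP is NP-hard for $k=2$ and gave a $2$-approximation for it. Instances with $k=1$ can be recognized and solved in polynomial time~\cite{zar,agrawal}. More recent work treats exact and parameterized variants~\cite{agrawal,bentert}.

Our starting point is the paper of Aghamolaei and Ghodsi~\cite{ag}, who began the study of parallel algorithms for these problems. They propose a parallel peeling algorithm with stated ratio $8$. They also propose an algorithm for SEP that uses bipartite matching to minimize the density on the boundary of $B$. Its stated ratio is $4$ in general and $1+\frac{1}{k-1}$ on disjoint instances, which means density $k+1$ for $k\geq3$. They observe that an $\cc{NC}$ algorithm for bipartite matching would make it parallel, and they leave its generalization to REP open. However, the matching algorithm can be forced to return density $2k-2$ or more on disjoint instances (\Cref{sec:matching}). So, it was not known whether density $k+1$ can be reached even sequentially.

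\subsection{Contributions}
We settle the polynomial-time approximability of SEP. Density $k+1$ can be reached on every instance, disjoint or not, and the best possible ratio is exactly $3/2$ unless $\cc{P}=\cc{NP}$ (\Cref{thm:sep}). The algorithm also applies to REP. Its additive error is then bounded by the number of distinct projections that overlap, and is constant for grid rectangles of bounded size (\Cref{thm:rep}).

We then show that the parallel time of additive approximation is governed by $k$. Density $k+2$ can be reached for SEP in parallel time $k^2\polylog n$, with near-linear work when $k$ is polylogarithmic (\Cref{thm:parallel}). In the other direction, disjoint instances of density $O(D^2t)$ can simulate $D$ levels of a circuit of maximum and average gates, in a way that survives additive error $t$. It follows that constant additive error is impossible in $\cc{NC}$ unless $\cc{PSPACE}=\cc{EXP}$, even with an oracle for bipartite matching. Under a stronger assumption, PRAM time $k^{o(1)}\polylog n$ is also impossible (\Cref{thm:lower}).

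\Cref{table:results} lists the results.
\begin{table}[h]
\centering
\small
\begin{tabular}{|c|c|c|c|}
\hline
Density & Time & Reference & Problem\\
\hline
$4k$ & $\poly(n)$ & \cite{ma} & REP\\
$2k$ & $\poly(n)$ & \cite{roy} & SEP\\
$k$ & NP-hard & \cite{roy} & SEP\\
\hline
$k+\tau-1$ & $\poly(n)$ & \Cref{thm:rep} & REP\\
$k+1$ & $\poly(n)$ & \Cref{thm:sep} & SEP\\
$(1+\epsilon)k+2$ & $\tO(\epsilon^{-2})$, parallel & \Cref{thm:parallel} & SEP\\
$k+2$ & $\tO(k^2)$, parallel & \Cref{thm:parallel} & SEP\\
$k+O(k^{1-\gamma})$ & not in $\cc{NC}$ & \Cref{thm:lower} & Disjoint SEP\\
\hline
\end{tabular}
\caption{Results on REP and SEP. The notation $\tO$ hides factors $\polylog n$, and $\tau$ is given in \Cref{def:tau}. The last row assumes $\cc{PSPACE}\neq\cc{EXP}$ and a fixed $\gamma\in(0,1)$.}
\label{table:results}
\end{table}

\section{Preliminaries}

\subsection{Models of Parallel Computation}\label{sec:models}
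A parallel algorithm is a deterministic PRAM algorithm with $\poly(n)$ processors and words of $O(\log n)$ bits. Its work is its total number of operations. Sorting, prefix sums, and list ranking take $\tO(1)$ time and $\tO(n)$ work.

We use two standard facts~\cite{ghr}. A parallel algorithm with time $T$ can be simulated sequentially in space $(T\log n)^{O(1)}$. Evaluating a circuit of NAND gates is $\cc{P}$-complete under logarithmic-space reductions.

In the massively parallel computation (MPC) model, each machine has memory $n^{\delta}$ for a constant $\delta>0$. One PRAM step can be simulated in $O(1)$ MPC rounds, with total memory proportional to the processors and memory of the PRAM~\cite{goodrich}. So, our parallel algorithm carries over to MPC. Our lower bound is only for the PRAM.

\subsection{Rounding Network Flows}\label{sec:flows}
We use the integrality theorem for flows in the following form~\cite{schrijver}. If $f$ is a flow with integer supplies and demands, then there is an integer flow $f'$ with the same supplies and demands such that $\lfloor f(e)\rfloor\leq f'(e)\leq\lceil f(e)\rceil$ on every arc $e$. It can be found in polynomial time.

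Knuth~\cite{knuth} used flows to round a sequence while preserving its partial sums in two orders. Doerr et al.~\cite{doerr} rounded matrices while preserving the partial sums of all rows and columns. Our rounding step applies the same idea.

\subsection{The Linear Program of REP}
Only the order of the coordinates matters, so we take each rectangle $R_i$ to be a product of two intervals of integers, lying strictly inside $B$. The \emph{escape path} $p_{i,\alpha}$ is $R_i$ together with its extension in direction $\alpha$. For a vector $r=(r_{i,\alpha})$ and a grid point $q$, let
\[
\load_r(q)=\sum_{p_{i,\alpha}\ni q} r_{i,\alpha}.
\]
A \emph{fractional routing} is a vector $r\geq0$ with $\sum_\alpha r_{i,\alpha}=1$ for every $i$. It is a \emph{routing} if it is integral, and its density is $\max_q\load_r(q)$. Minimizing the density of a fractional routing is a linear program with $O(n^2)$ distinct constraints~\cite{ma}. We denote its optimum by $k_f$, so $k_f\leq k$.

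\subsection{Classes of Rectangles}
\begin{definition}[Classes]\label{def:tau}
A column class consists of all input rectangles with one given projection on the $x$-axis. Row classes are defined in the same way for the $y$-axis. Let $\tau_x$ be the largest number of column classes met by a vertical line, let $\tau_y$ be the largest number of row classes met by a horizontal line, and let $\tau=\tau_x+\tau_y$.
\end{definition}
For SEP we have $\tau=2$. If every rectangle has at most $\Delta$ grid points on a side, then $\tau\leq\Delta(\Delta+1)$, because an integer lies in exactly $j$ intervals of $j$ integers.

\begin{definition}[Inflows]
Let $C$ be a column class met by the vertical line through $q$. The two inflows of $C$ at $q$ are the sum of $r_{i,\mathrm{up}}$ over the rectangles of $C$ strictly below $q$, and the sum of $r_{i,\mathrm{down}}$ over those strictly above $q$. The inflows of a row class are defined symmetrically. A fractional routing is uncrossed if no class has two positive inflows at the same point.
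\end{definition}
A rectangle containing $q$ contributes $1$ to its load in any fractional routing. So,
\begin{equation}\label{eq:load}
\load_r(q)=\size{\{i: q\in R_i\}}+(\text{the sum of all inflows at }q).
\end{equation}

\section{An Additive Approximation Algorithm for SEP and REP}\label{sec:additive}
The load of a point adds horizontal and vertical traffic, so it is not the flow on an arc of a network. Each inflow, however, is the flow on one arc. \Cref{alg:additive} first makes all but $\tau$ of the inflows at each point zero, and then rounds all inflows together.

\begin{algorithm}[h]
\caption{Additive Approximation of REP}
\label{alg:additive}
\begin{algorithmic}[1]
\Require Rectangles $R_1,\ldots,R_n$, boundary $B$
\Ensure An escape path for each rectangle
\State Compute a fractional routing $r$ of density $k_f$.
\For{each class $C$}
\State Uncross $r$ on $C$ (\Cref{lem:uncross}).
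\EndFor
\State View $r$ as a flow and round it to a routing $r'$ (\Cref{lem:round}).
\State \Return the paths $p_{i,\alpha}$ with $r'_{i,\alpha}=1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:uncross}
A fractional routing can be uncrossed, using sorting and prefix sums, without increasing any load. If its entries are multiples of $1/T$, they remain so.
\end{lemma}
\begin{proof}
Consider a column class, and let $\tp(i)$ and $\bt(i)$ be the largest and smallest $y$-coordinates of $R_i$. Lay out the upward mass of the class as consecutive intervals of lengths $r_{i,\mathrm{up}}$, starting at $0$, in increasing order of $\tp(i)$. Lay out the downward mass in a second list, in decreasing order of $\bt(i)$. Take the intervals to be open on the left and closed on the right.

Let $i(s)$ and $j(s)$ be the rectangles at position $s$ of the two lists. The positions at which both exist and $\tp(i(s))<\bt(j(s))$ form an interval $(0,\mu]$, possibly empty. Reverse the direction of the first $\mu$ units of both lists. Every rectangle keeps its total mass. Since $\mu$ is a partial sum of one of the lists, multiples of $1/T$ are preserved.

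Consider the mass at a position $s\leq\mu$, with $i=i(s)$ and $j=j(s)$. Before the change, its two extensions cover the heights above $\tp(i)$ and the heights below $\bt(j)$. Afterwards, they cover the heights above $\tp(j)$ and the heights below $\bt(i)$. These are subsets of the former two sets, so no load increases.

It remains to check that no upward mass now starts strictly below some downward mass. There are four cases.
\begin{itemize}
\item If neither was reversed, this follows from the maximality of $\mu$ and the order of the lists.
\item If only the upward mass was reversed, it comes from some $j$ that is no later in the second list than the rectangle $j'$ of the downward mass. So, $\tp(j)\geq\bt(j)\geq\bt(j')$.
\item The case where only the downward mass was reversed is symmetric.
\item If both were reversed, the downward mass comes from some $i$ and the upward mass from some $j$ with $\tp(i)\leq\tp(i(\mu))<\bt(j(\mu))\leq\bt(j)$.
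\end{itemize}
Hence, the class never has two positive inflows at one point. Row classes are symmetric. Different classes change disjoint sets of variables, so they can be processed independently.
\end{proof}

\begin{lemma}\label{lem:round}
From an uncrossed fractional routing $r$, one can compute in polynomial time a routing $r'$ with $\load_{r'}(q)<\load_r(q)+\tau$ for every $q$.
\end{lemma}
\begin{proof}
Build a network with one sink of demand $n$. For each rectangle $R_i$, add a node of supply $1$ with arcs to four new nodes $(i,\alpha)$. For each column class, join its nodes $(i,\mathrm{up})$ into a directed path in increasing order of $\tp(i)$, and join its nodes $(i,\mathrm{down})$ into a directed path in decreasing order of $\bt(i)$. Continue both paths to the sink. Do the same for the two directions of each row class. The network has $8n$ arcs.

Fractional routings correspond to flows in this network, where $r_{i,\alpha}$ is the flow from the supply node of $R_i$ to $(i,\alpha)$. Each inflow is a sum over a prefix of one of the paths. So, it is either an empty sum or the flow on a fixed arc.

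Round the flow of $r$ as in \Cref{sec:flows} to get a routing $r'$. A zero inflow stays zero, and any other inflow increases by less than $1$. Since $r$ is uncrossed, at most $\tau$ inflows at $q$ are positive. The claim follows from~\eqref{eq:load}.
\end{proof}

\begin{theorem}\label{thm:rep}
\Cref{alg:additive} runs in polynomial time and returns a routing of density at most $\lceil k_f\rceil+\tau-1\leq k+\tau-1$. For rectangles with at most $\Delta$ grid points on a side, this is at most $k+\Delta(\Delta+1)-1$.
\end{theorem}
\begin{proof}
By \Cref{lem:uncross,lem:round}, the density is an integer smaller than $k_f+\tau$.
\end{proof}

\begin{theorem}\label{thm:sep}
For SEP, with or without repeated points, a routing of density at most $\min(k+1,\,3k/2)$ can be found in polynomial time. Unless $\cc{P}=\cc{NP}$, neither the additive error $1$ nor the ratio $3/2$ can be decreased.
\end{theorem}
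\begin{proof}
If $k=1$, use the exact algorithm of~\cite{zar}. Otherwise, \Cref{thm:rep} with $\tau=2$ gives density at most $k+1\leq3k/2$. A smaller additive error or ratio would decide whether $k\leq2$, which is NP-hard~\cite{roy}.
\end{proof}

\section{A Parallel Approximation Algorithm for SEP}\label{sec:parallel}
We solve the linear program approximately by the multiplicative weights method~\cite{ahk}, without listing its constraints. Then, we round the flow one bit at a time, as in Cohen's parallel flow algorithm~\cite{cohen}.

\subsection{Computing a Fractional Routing}
Let $q$ be a point of positive load in a column with no input points. All paths through $q$ are horizontal. They all contain the nearest input point to the left of $q$ in its row or, if there is none, the nearest one to the right. So, empty columns do not affect the density, and neither do empty rows. We replace coordinates by their ranks and consider only the points $q\in\{1,\ldots,n\}^2$. Assume $n\geq2$.

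Fix a guess $K\in\{1,\ldots,n\}$ for $k$ and an accuracy $\epsilon\in[1/n,1]$. Let $\mathcal{D}$ be the set of vectors $r\in[0,1]^{4n}$ that send mass at most $K$ in each direction of each row and column. Define $J=n+n^2$ affine functions
\[
\phi_i(r)=1-\sum_\alpha r_{i,\alpha},\qquad
\phi_q(r)=\frac{\load_r(q)}{K}-1 .
\]
On $\mathcal{D}$, every load is at most $4K$, so these functions take values in $[-3,3]$. A linear function is minimized over $\mathcal{D}$ by a $0/1$ vector: for each line and direction, select the $K$ smallest negative coefficients, or all negative ones if there are fewer.

\begin{algorithm}[h]
\caption{Parallel Approximation of SEP for a Guess $K$}
\label{alg:parallel}
\begin{algorithmic}[1]
\Require Grid points $R_1,\ldots,R_n$, a guess $K$, an accuracy $\epsilon$
\Ensure A routing, or a rejection of $K$
\State $\eta\gets\epsilon/100$
\State $T\gets$ the smallest power of two that is at least $\eta^{-2}\ln J$
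\State $T'\gets\lceil T/(1-18\eta)\rceil$
\For{$s=1,\ldots,T'$}
\State Define $w_j=\exp\big(\eta\sum_{s'<s}\phi_j(r^{s'})\big)$ for each of the $J$ functions.
\State $r^s\gets$ a $0/1$ vector in $\mathcal{D}$ minimizing $\sum_j w_j\phi_j$ up to error $8\eta\sum_jw_j$.
\EndFor
\State Reject if some $i$ has fewer than $T$ pairs $(s,\alpha)$ with $r^s_{i,\alpha}=1$.
\State For each $i$, keep $T$ such pairs, and let each add $1/T$ to $r_{i,\alpha}$.
\State Uncross and round $r$ (\Cref{lem:uncross,lem:round}).
\State Reject if the density is at least $(1+\epsilon)K+2$. Otherwise, return the routing.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:accept}
\Cref{alg:parallel} does not reject any $K\geq k$.
\end{lemma}
\begin{proof}
An optimal routing lies in $\mathcal{D}$ and makes every $\phi_j$ nonpositive. So, in each iteration, $\sum_jw_j\phi_j(r^s)\leq8\eta\Phi$, where $\Phi=\sum_jw_j$. Since $e^z\leq1+z+z^2$ for $\size{z}\leq1$, the iteration multiplies $\Phi$ by at most $1+8\eta^2+9\eta^2$. For the average $\bar r$ of the vectors $r^s$, this gives
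\[
\exp\big(\eta T'\phi_j(\bar r)\big)\leq J\exp(17\eta^2T'),
\]
and hence $\phi_j(\bar r)\leq18\eta$ for all $j$.

Therefore, each point is selected at least $(1-18\eta)T'\geq T$ times. The fractional routing $r$ has density at most $(1+18\eta)KT'/T\leq(1+\epsilon)K$. Uncrossing and rounding add less than $2$.
\end{proof}

\subsection{Time and Work}
\begin{lemma}\label{lem:time}
\Cref{alg:parallel} takes $\tO(\epsilon^{-2})$ time, $\tO(n\epsilon^{-2})$ work, and $\tO(n)$ memory.
\end{lemma}
\begin{proof}
Between iterations, we store only the number of times each pair $(i,\alpha)$ has been selected. The coefficient of $r_{i,\alpha}$ in $\sum_jw_j\phi_j$ is $W_{i,\alpha}/K-w_i$, where $W_{i,\alpha}=\sum_{q\in p_{i,\alpha}}w_q$. It is enough to compute it within $\eta(W_{i,\alpha}/K+w_i)$. Such errors change the objective by at most $4\eta\Phi$ on $\mathcal{D}$, so the computed minimizer is within $8\eta\Phi$ of the minimum.

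Partition the grid into $O(n)$ vertical segments, namely the input locations and the maximal empty runs in each column. The contribution of vertical paths to the load is constant on each segment. Partition the grid into $O(n)$ horizontal segments in the same way. Then $w_q=f(V)g(H)$, where $V$ and $H$ are the two segments containing $q$, and the positive numbers $f(V)$ and $g(H)$ are obtained from prefix sums of the counters.

We need the sum of $g(H)$ over the segments $H$ that meet each $V$, and the symmetric sums. Use buckets indexed by pairs $(I,I')$ of dyadic intervals. Put a horizontal segment $X\times\{y\}$ in bucket $(I,I')$ if $I$ is a maximal dyadic subinterval of $X$ and $y\in I'$. Put a vertical segment $\{x\}\times Y$ in it if $x\in I$ and $I'$ is a maximal dyadic subinterval of $Y$. Each segment is in $O(\log^2n)$ buckets. A horizontal and a vertical segment share exactly one bucket if they meet, and none otherwise.

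So, sorting by bucket and adding inside buckets gives the total weight of every segment. Prefix and suffix sums along the lines then give all $W_{i,\alpha}$. These steps only add and multiply positive numbers, so floating-point numbers with $O(\log n)$ bits are accurate enough. One iteration takes $\tO(1)$ time and $\tO(n)$ work. The same buckets, with maxima in place of sums, give the density of the final routing.

Finally, consider the rounding. After uncrossing, all flow values are multiples of $1/T$. Suppose they are multiples of $2^{-b}$ with $b\geq1$. Supplies and demands are integers, so every node is incident to an even number of arcs whose flow is an odd multiple of $2^{-b}$. Pair these arcs at each node to form closed trails, orient each trail by list ranking, and push $2^{-b}$ units around it. All values are now multiples of $2^{-(b-1)}$, and each is still between the floor and the ceiling of its original value. After $\log_2T=O(\log n)$ such phases, the flow is integral.
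\end{proof}

\begin{theorem}\label{thm:parallel}
For SEP and any $\epsilon\in[1/n,1]$, a routing of density less than $(1+\epsilon)k+2$ can be found deterministically in parallel time $\tO(\epsilon^{-2})$ with $\tO(n\epsilon^{-2})$ work. A routing of density at most $k+2$ can be found in parallel time $\tO(k^2)$ with $\tO(nk^2)$ work. In MPC with $\tO(n)$ total memory, the same time bounds hold for the number of rounds.
\end{theorem}
\begin{proof}
Try $K=1,2,4,\ldots$, capped at $n$, until a guess is accepted. Then, use binary search to find an accepted $K$ such that $K-1$ is rejected or zero. By \Cref{lem:accept}, all guesses are smaller than $2k$ and the final one is at most $k$. This proves the first claim. For the second, use $\epsilon=1/K$ with the guess $K$. The resulting density is an integer smaller than $K+3\leq k+3$. The resource bounds follow from \Cref{lem:time} and \Cref{sec:models}.
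\end{proof}

\section{A Lower Bound on the Parallel Time for Disjoint SEP}\label{sec:lower}
A routing with additive error $t$ may violate every constraint of a reduction by $t$. In a direct simulation of Boolean gates, these errors can double at each level. We use gates that take maxima and averages instead, so that the errors only add up over the levels.

\subsection{Averaging Circuits}
\begin{definition}[Averaging circuit]
An averaging circuit of depth $D\geq2$ has gates on levels $1,\ldots,D$, with a single output gate on level $D$. A gate on level $1$ has a given value in $\{0,1\}$. A gate $g$ on level $j>1$ has two pairs of inputs $(a,b)$ and $(c,d)$ on level $j-1$, not necessarily distinct, and
\[
\val(g)=\max\Big(\frac{\val(a)+\val(b)}{2},\ \frac{\val(c)+\val(d)}{2}\Big).
\]
The value of the circuit is the value of its output gate.
\end{definition}
In particular, a gate can compute the maximum or the average of two values.

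The next lemma is not new in substance. It applies the sum-check protocol~\cite{lfkn} to one step of a computation at a time, as in~\cite{fl,gkr}, and reads the states of the verifier as gates. Feige and Kilian~\cite{fk} used related ideas for games. We include a proof to fix the parameters.

\begin{lemma}\label{lem:sumcheck}
A NAND circuit with $N$ gates and fixed inputs can be transformed, in space $O(\log^2N)$, into an averaging circuit of depth $\Theta(N\log^2N)$ and size $2^{O(\log^2N)}$. Its value is $1$ if the NAND circuit outputs $1$, and at most $1/2$ otherwise.
\end{lemma}
\begin{proof}
We may assume that $N=2^m$ with $m\geq1$, that the gates are named by $\{0,1\}^m$, and that each gate is a NAND or the constant $1$. Let $E(u,v,w)$ be $1$ if $u$ is a NAND gate with the ordered input pair $(v,w)$, and $0$ otherwise. Put $G_0=0$ and
\begin{equation}\label{eq:step}
G_j(u)=1-\sum_{v,w\in\{0,1\}^m}E(u,v,w)\,G_{j-1}(v)\,G_{j-1}(w).
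\end{equation}
Then $G_N(u)$ is the value of gate $u$. Let $F$ be a field of characteristic two with $10mN\leq\size{F}<20mN$. Replace $E$ and each $G_j$ by their multilinear extensions over $F$. Both sides of~\eqref{eq:step} are multilinear in $u$, so it holds for all $u\in F^m$.

A verifier starts with the claim that $G_N$ is $1$ at the output gate. It reduces a claim $G_j(u)=z$ to a claim about $G_{j-1}$ in two steps.
\begin{enumerate}
\item The claimed value of the sum in~\eqref{eq:step} is $1-z$. For each of the $2m$ summation variables in turn, the prover sends a polynomial of degree at most $2$, meant to be the remaining sum with that variable left free. The verifier checks that its values at $0$ and $1$ add up to the claimed value. It then fixes the variable to a random element of $F$, and takes the value of the polynomial there as the new claimed value.
\item This ends with points $v,w\in F^m$ and a claimed value $z'$ for the product $E(u,v,w)G_{j-1}(v)G_{j-1}(w)$. The prover sends a polynomial $f$ of degree at most $m$, meant to be $s\mapsto G_{j-1}(v+s(w-v))$. The verifier checks that $z'=E(u,v,w)f(0)f(1)$. It picks a random $s\in F$ and continues with the claim $G_{j-1}(v+s(w-v))=f(s)$.
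\end{enumerate}
The verifier accepts if all checks pass and the final claimed value of $G_0$ is $0$.

If the first claim is true, the honest prover is always accepted. If a claim is false and the next check passes, then the polynomial sent differs from the intended one. The new claim is then true only if the random element is a root of their difference. So, a false first claim is accepted with probability at most $N(4m+m)/\size{F}\leq1/2$.

Exchange all messages and random elements one bit at a time. The schedule is fixed and has $\Theta(N\log^2N)$ bits. The verifier needs to remember only a failure flag and $O(m)$ field elements, including the current message. This state has $O(\log^2N)$ bits. It can be updated in the same space, because the extension of $E$ is an explicit sum over the gates of the input circuit.

Create a gate on level $j$ for each state with $j-1$ bits left to exchange, keeping only the initial state on the top level. A gate on level $1$ records acceptance. Any other gate takes the maximum of its two successor states if the next bit is the prover's, and their average if it is random. The value of the circuit is the largest probability of acceptance.
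\end{proof}

\subsection{Simulating an Averaging Circuit by Grid Points}
Given an averaging circuit of depth $D$ and an integer $t\geq1$, put
\[
S=16Dt,\qquad \theta_j=2jS,\qquad K=\theta_D+\tfrac34S,\qquad L=2K^2.
\]
The value of a gate $g$ on level $j$ will be stored as a vertical load of about $\theta_j+S\val(g)$ on a group of columns. A row crossing these columns has that much less room, so some of its points must escape vertically. These points lie in the columns of a gate on the next level.

We first build a set $P$ of points with positive coordinates.

\paragraph{Columns}
Each gate owns a block of consecutive columns. From left to right, the block consists of a \emph{plug} of $K$ columns and two \emph{registers} of $2L$ columns each. Above level $1$, the two registers correspond to the two input pairs of the gate. The blocks are placed from left to right in decreasing order of level. The columns of each register are numbered modulo $2L$.

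\paragraph{Rows}
Process the levels $j=1,\ldots,D$ in order, and process the gates of each level from left to right. For a gate $g$ on level $j$, add the following rows, each above all previous rows.
\begin{enumerate}
\item The \emph{lift} of $g$ has $\theta_j$ rows, or $\theta_1+S\val(g)$ rows if $j=1$. Each of these rows has a point in every column of both registers of $g$.
\item For each occurrence of $g$ in the input pair of a register $\rho$, add a \emph{wire} from $g$ to $\rho$, with rows $i=0,\ldots,L-1$. Row $i$ has $S$ points in the columns $2i,2i+1,\ldots,2i+S-1$ of $\rho$. It also has a point in each of the first $K-\theta_j-S$ columns of the plug of $g$.
\end{enumerate}
A lift has few rows, which forces almost all of its points to escape vertically. A plug has few columns, which forces almost all of its points to escape horizontally.

The SEP instance is $\{(\pm x,\pm y):(x,y)\in P\}$, inside a box centered at the origin. It is disjoint and has $O(K^3)$ points per gate. It can be written down in space logarithmic in $t$ and the size of the circuit. As before, $k$ is its optimal density.

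\begin{lemma}\label{lem:complete}
We always have $k\leq2K$. If the value of the circuit is at most $1/2$, then $k\leq K$.
\end{lemma}
\begin{proof}
Define integers $y(g)=S\val(g)$ on level $1$, and
\[
y(g)=\max\big(\lceil y(a)/2\rceil+\lceil y(b)/2\rceil,\ \lceil y(c)/2\rceil+\lceil y(d)/2\rceil\big)
\]
for a gate with input pairs $(a,b)$ and $(c,d)$. Since $S$ is even, induction gives $0\leq y(g)\leq S$ and $y(g)\leq S\val(g)+j$ on level $j$.

Route the points of lifts up and the points of plugs right. In row $i$ of a wire from $g$ to $\rho$, route the points in the columns $2i,\ldots,2i+y(g)-1$ of $\rho$ up, and the other $S-y(g)$ points of $\rho$ right. Reflect this routing to the other three quadrants. No path leaves its quadrant, so it is enough to consider $P$.

As $i$ varies, the offset of a fixed column of $\rho$ from $2i$ takes each residue of one parity exactly once. So, the wire adds at most $\lceil y(g)/2\rceil$ vertical paths to that column. Hence, a register column of a gate $g$ on level $j$ carries at most $S$ vertical paths below the lift of $g$, and at most $\theta_j+y(g)$ at any height. Plug columns carry none.

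Horizontal paths occur only in wires. Consider a row of a wire leaving a gate $g$ on level $j<D$. The lifts below this row belong to $g$, to the gates on level $j$ to the left of $g$, and to the gates on lower levels.
\begin{itemize}
\item To the left of the plug of $g$, the row carries at most $S$ paths, and each column carries at most $\theta_j+S$. The load is at most $\theta_{j+1}\leq K$.
\item From the plug of $g$ onwards, the row carries at most
\[
(S-y(g))+(K-\theta_j-S)=K-\theta_j-y(g)
\]
paths. The columns of $g$ carry at most $\theta_j+y(g)$. The columns of later gates on level $j$ carry at most $S\leq\theta_j$, and those of lower levels carry at most $\theta_{j-1}+S\leq\theta_j$. The load is again at most $K$.
\end{itemize}
So, the density is at most $\max(K,\theta_D+y(o))$, where $o$ is the output gate. This is at most $2K$. If $\val(o)\leq1/2$, then $y(o)\leq S/2+D\leq3S/4$, and the density is at most $K$.
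\end{proof}

\begin{lemma}\label{lem:sound}
If the value of the circuit is $1$, then $k>K+t$.
\end{lemma}
\begin{proof}
Suppose that a routing has density at most $K+t$. The \emph{vertical mass} of $p\in P$ is the fraction of its four mirror images that escape vertically. Its \emph{horizontal mass} is the remaining fraction. For a grid point $q=(x,y)$ with $x,y>0$, let $V(q)$ be the vertical mass in its column at or below $q$. Let $H(q)$ be the horizontal mass in its row at or to the left of $q$.

A vertical path that starts between heights $-y$ and $y$ passes through one of these two heights, whichever way it goes. The same holds for horizontal paths. So, the loads of the four points $(\pm x,\pm y)$ add up to at least $4V(q)+4H(q)$, which gives
\begin{equation}\label{eq:mirror}
V(q)+H(q)\leq K+t .
\end{equation}
In particular, each column of $P$ has vertical mass at most $K+t\leq2K$, and each row has horizontal mass at most $2K$.

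The \emph{content} of a register is its total vertical mass divided by $2L$. For a gate $g$ on level $j$, define $z(g)$ so that the larger content of its two registers is $\theta_j+z(g)$. We prove by induction on $j$ that
\begin{equation}\label{eq:induction}
z(g)\geq S\val(g)-j(t+2).
\end{equation}

A lift has at most $K$ rows, so its horizontal mass is at most $2K^2=L$. Its contribution to the content of each of its registers is therefore at least its number of rows minus $1$. This proves~\eqref{eq:induction} for $j=1$.

Next, consider a wire from a gate $g$ on level $j$ to a register $\rho$. Let $u$ be the average, over the $L$ rows of the wire, of the vertical mass of the $S$ points in $\rho$. The plug of $g$ has $K$ columns, so its vertical mass is at most $2K^2=L$. Hence, the average horizontal mass of a row of the wire is at least
\[
(S-u)+(K-\theta_j-S)-1=K-\theta_j-u-1 .
\]
All points of the wire lie to the left of the registers of $g$, and all points in these registers lie below the wire. Averaging~\eqref{eq:mirror} over the rows of the wire and the columns of the fuller register of $g$ gives
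\[
\theta_j+z(g)+K-\theta_j-u-1\leq K+t .
\]
So, $u\geq z(g)-t-1$, and the wire contributes $Lu/(2L)\geq(z(g)-t-1)/2$ to the content of $\rho$.

A register on level $j+1$ with input pair $(a,b)$ receives two wires and a lift. Its content is at least
\[
\theta_{j+1}+\frac{z(a)+z(b)}{2}-(t+2).
\]
Taking the larger of the two registers of a gate proves~\eqref{eq:induction} for level $j+1$.

By~\eqref{eq:induction}, some column of the output gate has vertical mass at least $\theta_D+S-D(t+2)$. This is at most $K+t$, so $S/4\leq D(t+2)+t<4Dt$. This contradicts $S=16Dt$.
\end{proof}

\subsection{The Lower Bound}
\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$. Suppose that a deterministic PRAM algorithm with $\poly(n)$ processors returns a routing of density $k+O(k^{1-\gamma})$ for every disjoint SEP instance.
\begin{enumerate}
\item[(a)] If its time is $\polylog n$, then every problem in $\cc{P}$ can be solved in polylogarithmic space, and $\cc{PSPACE}=\cc{EXP}$. This holds even if the algorithm may call an oracle for maximum bipartite matching.
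\item[(b)] If its time is $k^{o(1)}\polylog n$, then every problem in $\cc{P}$ can be solved in space $N^{o(1)}$ on inputs of length $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a NAND circuit with $N$ gates, apply \Cref{lem:sumcheck} to get an averaging circuit of depth $D$. Build the SEP instance with $t=D^{\lceil3/\gamma\rceil}$. Then $k\leq2K=N^{O(1)}$ and $\log n=O(\log^2N)$, and any bit of the instance can be computed in space $O(\log^2N)$.

Since $K=O(D^2t)$, we have $K^{1-\gamma}=O(D^2t^{1-\gamma})=O(t/D)$. So, for large $N$, the additive error of the algorithm is at most $t$. By \Cref{lem:complete,lem:sound}, the returned routing has density at most $K+t$ if and only if the NAND circuit outputs $0$.

Let $T$ be the time of the algorithm on this instance. Simulate it sequentially, recomputing bits of the instance when they are needed, and evaluate the density of its output. This evaluates the NAND circuit in space $(T\log N)^{O(1)}$, which is $\polylog N$ in case (a) and $N^{o(1)}$ in case (b). By $\cc{P}$-completeness, these bounds extend to every problem in $\cc{P}$. In case (a), padding inputs to exponential length gives $\cc{EXP}\subseteq\cc{PSPACE}$.

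Finally, a maximum bipartite matching can be found in uniform quasi-$\cc{NC}$~\cite{fgt}, and hence in polylogarithmic space. So, polylogarithmically many rounds of oracle calls can also be simulated in polylogarithmic space.
\end{proof}

For comparison, \Cref{thm:parallel} gives additive error $k/\log^cn+2$ in $\cc{NC}$ for every constant $c$.

\section{Analysis of the Matching Algorithm for SEP}\label{sec:matching}
The \emph{boundary density} of a routing is its largest load on the boundary of $B$. The matching algorithm of~\cite{ag} returns a routing of minimum boundary density. Its analysis compares this minimum with $k$, but does not bound the interior loads of the routing that is returned. These can be large whichever maximum matching is chosen.

\begin{theorem}\label{thm:matching}
For every integer $m\geq1$, there is a disjoint SEP instance with $m\leq k\leq m+1$ in which every routing of minimum boundary density has density at least $2m$.
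\end{theorem}
\begin{proof}
Take all points of a grid with $2(m+1)$ rows and $2m(m+1)$ columns. Routing the upper half up and the lower half down shows that $k\leq m+1$.

There are $4m(m+1)^2$ points, and the rows and columns have $4(m+1)^2$ ends on the boundary. So, the boundary density is at least $m$, with equality only if every end receives exactly $m$ paths. In particular, $k\geq m$.

Equality is possible. Split the rows into $m+1$ pairs and the columns into $m+1$ groups of size $2m$. Route a point horizontally if its pair and its group have the same index, and vertically otherwise. Each row then has $2m$ horizontal paths and each column has $2m$ vertical paths. Send half of them to each end.

So, in any routing of minimum boundary density, $m$ paths go right in the top row and $m$ paths go up in the last column. All $2m$ of them contain the top right input point.
\end{proof}

This contradicts the ratio $1+\frac{1}{k-1}$ for every $m\geq3$. For example, the $8\times24$ grid has $k\leq4$, and the matching algorithm returns density at least $6$.

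\section{Conclusions}
SEP can be approximated within additive error $1$ and within ratio $3/2$, and both bounds are optimal unless $\cc{P}=\cc{NP}$. Additive error $2$ is possible in parallel time polynomial in $k$ and $\log n$. The dependence on $k$ cannot be made subpolynomial on a deterministic PRAM with polynomially many processors, unless all of $\cc{P}$ can be solved in subpolynomial space.

Three questions remain open. We do not know whether density $k+1$ can be reached in $\cc{NC}$ for constant $k$. The exponent of $k$ is not determined, as our algorithm takes time $\tO(k^2)$ while our instances simulate $\Theta(\sqrt{k})$ levels when the additive error is constant. Finally, our MPC algorithm uses polylogarithmically many rounds for constant $k$, and our lower bound does not exclude a constant number of rounds in that model.

\end{document}
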